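# The asymmetric bottleneck traveling salesman problem: A short proof of the ⌈n/2⌉ performance bound

Claude

*Autonomous unpublished manuscript*

**Keywords:** Traveling salesman problem; Bottleneck problems; Approximation algorithms; Powers of digraphs; Ear decomposition

**Abstract.** LaRusic and Punnen proved that the asymmetric bottleneck traveling salesman problem on $n$ nodes can be approximated in polynomial time within a factor $\lceil n/2\rceil$ when the costs obey the triangle inequality. They gave corresponding ratios under the $\tau$-triangle inequality. We give a self-contained proof of the whole theorem in which Ghouila-Houri's theorem and the Bondy–Thomassen algorithm are replaced by a single pigeonhole argument. The proof also lowers the running time bound from $O(n^4)$ to $O(n^2)$.

## 1. Introduction

Let $G$ be the complete digraph on a set $V$ of $n\ge 3$ nodes, with a cost $c_{ij}\ge 0$ on every edge $(i,j)$, and let $\Pi(G)$ be the set of its Hamiltonian cycles, or tours. The asymmetric *bottleneck traveling salesman problem* (BTSP) is

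$$
\begin{aligned}
&\text{Minimize} && \max\{c_{ij}:(i,j)\in H\}\\
&\text{subject to} && H\in\Pi(G).
\end{aligned}
$$

The costs satisfy the *$\tau$-triangle inequality* if $c_{ij}\le\tau(c_{ik}+c_{kj})$ for all distinct $i,j,k$. We take $\tau\ge\frac12$, because for smaller $\tau$ the inequality, applied to a most expensive edge, forces all costs to be zero.

LaRusic and Punnen [9, Theorem 3] analyzed an approximation algorithm for such costs, with ratio $\lceil n/2\rceil$ when $\tau=1$. The difficulty lies in finding a tour in the $\lceil n/2\rceil$th power of a strongly connected digraph. That such a tour exists was already known [10,14]. It follows from the theorem of Ghouila-Houri [7] that a digraph is Hamiltonian if all its in-degrees and out-degrees are at least $n/2$. To construct the tour, [9] invokes an $O(n^4)$ procedure based on Bondy and Thomassen's proof of Meyniel's theorem [4]. Its cost is then bounded by an estimate of Kabadi and Punnen [8].

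For $\tau=1$ and large $n$, other algorithms give much better ratios. An, Kleinberg and Shmoys [1] obtained $O(\log n/\log\log n)$ using linear programming and thin spanning trees, and a stronger construction of thin trees has recently been announced [12]. A ratio of $4\log_2 n$ was announced in [11]. These results do not give the statement of [9], which holds for every $n$ and uses only strong connectivity as its lower bound.

The simplest complete earlier argument known to us replaces [4] by the textbook proof of Ghouila-Houri's theorem [3, Theorem 10.4]. That proof takes a longest cycle and bounds its length. It then takes a longest path outside the cycle and estimates how many neighbors the ends of this path have on the cycle. Finally, it counts the segments of the cycle that the path could replace.

In this paper we construct the tour directly. We keep the set of visited nodes strongly connected in the original digraph, and this guarantees that the next path fits between two *consecutive* nodes of the current cycle. No longest cycle, longest path or exchange of segments is needed, and no node ever leaves the cycle.

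The tools are classical. Growing a strongly connected digraph path by path is ear decomposition, and inserting a path into a cycle is a standard device (see [2] for both). The pigeonhole step is the one familiar from proofs of the theorems of Dirac [6] and Ore [13]. The contribution is their combination for powers of digraphs, which we have not seen elsewhere. None of the cited results is used in the proofs.

Section 2 contains the algorithm and its complete analysis, and Section 3 closes with two remarks.

For a digraph $S$, let $S[U]$ be the subgraph induced by $U$, and let $d(u,v)$ be the least number of edges on a directed path from $u$ to $v$ in $S$, with $d(u,u)=0$. The *power* $S^t$ has an edge $(u,v)$ whenever $1\le d(u,v)\le t$. If $S$ is a subgraph of $G$, then $C_{\max}(S)$ denotes its largest edge cost.

## 2. The approximation algorithm

We begin with the cost of an edge in a power. The estimate is essentially that of Kabadi and Punnen [8], written so that one formula covers every $\tau$. Put

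$$
f_\ell=\tau^{\ell-1}+\sum_{i=1}^{\ell-1}\tau^i\qquad(\ell\ge1).
$$

**Lemma 1.** *Suppose that the costs satisfy the $\tau$-triangle inequality with $\tau\ge\frac12$. If $S$ is a strongly connected spanning subgraph of $G$, then $C_{\max}(S^t)\le f_t\,C_{\max}(S)$ for every integer $t\ge1$.*

**Proof.** Let $B=C_{\max}(S)$. We show by induction that $d(u,v)=\ell$ implies $c_{uv}\le f_\ell B$. This holds for $\ell=1$, since $f_1=1$. If $d(u,v)=\ell+1$ and $w$ immediately precedes $v$ on a shortest path from $u$, then

$$
c_{uv}\le\tau(c_{uw}+c_{wv})\le\tau(f_\ell+1)B=f_{\ell+1}B .
$$

Finally, $f_{\ell+1}-f_\ell=\tau^{\ell-1}(2\tau-1)\ge0$, so $f_\ell\le f_t$ for $\ell\le t$. □

The algorithm of [9] can be stated as follows.

**Algorithm Approx-BTSP:**

- Step 1: Choose a strongly connected spanning subgraph $S$ of $G$ that minimizes $C_{\max}(S)$.
- Step 2: Form $S^t$, where $t=\lceil n/2\rceil$.
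- Step 3: Return a tour contained in $S^t$.

The next proof shows both that Step 3 is possible and how to carry it out.

**Theorem 2.** *If $S$ is a strongly connected digraph on a set $V$ of $n\ge2$ nodes and $t=\lceil n/2\rceil$, then $S^t$ has a Hamiltonian cycle.*

**Proof.** We grow a cyclically ordered set $U\subseteq V$, writing $x^+$ for the successor of $x$, so that

$$
S[U]\text{ is strongly connected}\quad\text{and}\quad d(x,x^+)\le t\ \text{ for all }x\in U. \tag{1}
$$

Start with a single node, which is its own successor. When $U=V$, the cyclic order is the required cycle.

Suppose that $U\ne V$. Take an edge $(a,u)$ of $S$ leaving $U$, and follow a path in $S$ from $u$ to $a$ until it first enters $U$, say by the edge $(v,b)$. Let $P$ be the part of this path from $u$ to $v$. Possibly $u=v$ or $a=b$. Define

$$
X=\{x\in U: d(x,a)\le t-1\},\qquad Y=\{y\in U: d(b,y)\le t-1\}.
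$$

If $X\neq U$, then a path in $S[U]$ from a node of $U\setminus X$ to $a$ has at least $t$ edges, and its last $t$ nodes belong to $X$. So either $X=U$ or $|X|\ge t$. Since $|U|<n\le2t$, in both cases $|X|>|U|/2$. The same argument with the edges reversed gives $|Y|>|U|/2$.

Thus $\{x^+:x\in X\}$ and $Y$ each contain more than half of $U$, so some $x\in X$ has $x^+\in Y$. For this node,

$$
d(x,u)\le d(x,a)+1\le t,\qquad d(v,x^+)\le 1+d(b,x^+)\le t .
$$

Insert $P$ between $x$ and $x^+$. Consecutive nodes of $P$ are at distance one, so the distance condition in (1) still holds. The enlarged set induces a strongly connected subgraph, because $P$ is entered from $a\in U$ and leads to $b\in U$. Hence (1) is preserved and $U$ has grown. □

We can now prove Theorem 3 of [9], with an improved time bound.

**Theorem 3.** *Let $n\ge3$, let $t=\lceil n/2\rceil$, and suppose that the costs satisfy the $\tau$-triangle inequality with $\tau\ge\frac12$. Algorithm Approx-BTSP can be implemented in $O(n^2)$ time. Whatever choices are made in Steps 1 and 3, its output $H$ satisfies $C_{\max}(H)\le\epsilon\,C_{\max}(H^0)$, where $H^0$ is an optimal tour and*

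$$
\epsilon=\begin{cases}
t & \text{if }\tau=1,\\[4pt]
\dfrac{\tau}{\tau-1}\,(2\tau^{t-1}-\tau^{t-2}-1) & \text{if }\tau>1,\\[10pt]
\dfrac{\tau}{\tau-1}\,(\tau^{t-1}+\tau-2) & \text{if }\tau<1.
\end{cases}
$$

**Proof.** The tour $H$ exists by Theorem 2. Since $H^0$ is itself a candidate in Step 1, Lemma 1 gives

$$
C_{\max}(H)\le f_t\,C_{\max}(S)\le f_t\,C_{\max}(H^0).
$$

Summing the geometric series shows that $\epsilon=f_t$ for $\tau\ge1$. For $\tau<1$ it shows that $\epsilon=f_t+\tau-\tau^{t-1}$, which is at least $f_t$ because $t\ge2$. This proves the ratio.

It remains to bound the running time. For Step 1 we use two trees, as in the lower bound of Carpaneto, Martello and Toth [5]. Fix a root, and grow a spanning tree directed away from it by repeatedly adding a cheapest edge that leaves the set of nodes reached so far. This takes $O(n^2)$ time if every unreached node stores its cheapest edge from the reached set. Every strongly connected spanning subgraph has an edge leaving each of these sets, so no chosen edge costs more than the minimum in Step 1. Symmetrically, grow a spanning tree directed toward the root. The union $S$ of the two trees is strongly connected, is optimal for Step 1, and has at most $2n-2$ edges.

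For Step 2, a breadth-first search in $S$ from every node gives all distances in $O(n^2)$ time. For Step 3, the proof of Theorem 2 makes fewer than $n$ insertions. Each takes $O(n)$ time, since a search in $S$ finds $P$ and one pass around $U$ finds $x$. □

## 3. Conclusions and discussion

The theorem of LaRusic and Punnen follows from an insertion argument and a linear recurrence. The resulting algorithm runs in time linear in the number of entries of the cost matrix.

The exponent in Theorem 2 is known to be best possible (see [10,14]). For an example with $n\ge3$, take a directed path on $t-1$ nodes. Add $n-t+1$ further nodes, each with an edge from the last node of the path and an edge to its first node. The added nodes number more than $n/2$, so two of them are consecutive in any tour, and their distance is $t$. If the distances are used as costs, then $\tau=1$, Step 1 has value $1$, and every tour has value at least $t$. A better ratio for $\tau=1$ therefore requires a stronger lower bound than strong connectivity.

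For $\tau>1$ and large $n$, the cost estimate can be improved by the usual halving argument. Splitting a shortest path at its middle shows, by induction on $h$, that distinct nodes at distance at most $2^h$ are joined by an edge of cost at most $(2\tau)^hC_{\max}(S)$. Taking $h=\lceil\log_2t\rceil\le\log_2 n$ shows that the same algorithm also has ratio at most $n^{1+\log_2\tau}$.
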